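\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\design}{{\mathcal D}}
\newcommand{\fraction}{{\mathcal F}}
\newcommand{\words}{{\mathcal L}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\U}{{\mathbf U}}

\title{Regular fractions and defining relations\\ under arbitrary orthogonal coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the coding by roots of unity, Pistone and Rogantin (2008) characterized regular fractions by the absence of partial confounding and by the form of the indicator function. We study how far the two characterizations extend to arbitrary orthogonal contrasts, for unreplicated fractions in which all levels occur. Partial confounding can be removed by some coding exactly for the fractions which are regular over Abelian groups. The second characterization, that every term is centered or constant, implies regularity for all $n$-level orthogonal arrays of a given strength $t\ge2$ if, and only if, $n$ is squarefree. We also construct a four-level array with this property whose numbers of words on the subsets of factors are those of no regular fraction.
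\end{abstract}

\section{Introduction}

A regular fraction can be described as a coset of a subgroup, as a fraction with a defining relation, or as a fraction without partial confounding. For the construction from Abelian groups see, e.g., \citet{bailey} and \citet{km}. The last two descriptions depend on the contrasts chosen for the factors, see \citet{wh}.

The indicator function was used to study two-level fractions by \citet{fpr}. For any numbers of levels, \citet[Prop.~5]{pr} proved that the three descriptions agree when each factor is coded by the roots of unity; see also \citet{ye}. They pointed out that their result is tied to that basis and does not cover the fractions defined over GF$(p^s)$. Replacing cyclic groups by Abelian groups covers those fractions with the same proof. However, most orthogonal codings do not come from a group. This is the case for the orthogonal polynomials of \citet{cy}, and for a continuum of four-level codings with values of modulus one.

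Two earlier approaches address the dependence on the coding. \citet{rr} give methods to decide whether a level permutation makes a prime-level array regular. \citet{gb} define regularity without contrasts, through canonical correlations or commuting projectors, and obtain wider classes which include non-cyclic Latin squares. Here we keep the conditions of \citet{pr} and let the coding range over all orthonormal bases, as \citet{xw} do for aberration. To our knowledge, the fractions obtained in this way have not been determined before.

Sections \ref{sec:coding} and \ref{sec:rel} contain the definitions and the basic properties of words. Fractions have no replicates and use every level of every factor. The main results are in Sections \ref{sec:conf} to \ref{sec:non}. In Section \ref{sec:conf} we prove that no coding removes partial confounding from a fraction which is not regular over Abelian groups, even if only the mean and the main effects are to be protected. In Section \ref{sec:sqfree} we prove that the condition on the mean alone implies regularity, for arrays of strength 2 with squarefree numbers of levels. Section \ref{sec:non} shows that this fails for every other number of levels and every strength $t\ge 2$. It also gives a fraction of the $4^{63}$ design whose defining relation cannot be matched by a regular fraction, even in the number of words on each subset of factors. An example with 512 runs is in Section \ref{sec:ex}.

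Some ingredients come from other fields. The codings of Section \ref{sec:non} are complex Hadamard matrices of the type studied by \citet{dita}. Products of eighth roots of unity which are real on a binary code occur in the counterexample to the LU--LC conjecture by \citet{jcwy}, and the function ``weight divided by 4'' occurs in the code loops of \citet{griess}. The idea of reading a matroid from the sizes of projections is used for almost affine codes by \citet{sa}.

\section{Orthogonal codings}\label{sec:coding}

Let $A_j$ be the set of the $n_j\ge2$ levels of the $j$-th factor and let $\design=A_1\times\dots\times A_m$. Throughout, a \emph{fraction} is a subset $\fraction\subseteq\design$ in which every level of every factor occurs. We denote by:
\begin{itemize}
\item $F$: the indicator function of $\fraction$, and $b_0=\#\fraction/\#\design$ its mean on $\design$;
\item $E_\fraction$: the mean on $\fraction$;
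\item $\fraction_S$: the set of distinct points of the projection of $\fraction$ on the factors in $S$.
\end{itemize}
The fraction has \emph{strength} $t$ if, on any $t$ factors, all level combinations occur equally often.

A \emph{coding} is the choice, for each $j$, of a basis $B_j$ of the complex functions on $A_j$ which contains the constant $1$ and is orthonormal for the uniform mean. We call all the elements of $B_j$ \emph{contrasts}. The \emph{terms} are the functions
\[
X^\alpha(x)=\alpha_1(x_1)\cdots\alpha_m(x_m),\qquad \alpha\in B_1\times\dots\times B_m .
\]
They form an orthonormal basis of the responses on $\design$. A term \emph{involves} the factors $j$ with $\alpha_j\ne1$, and its \emph{order} is the number of such factors. A response $f$ is \emph{centered} if $E_\fraction(f)=0$. Two terms are \emph{orthogonal} if $X^\alpha\overline{X^\beta}$ is centered, and \emph{totally confounded} if their restrictions to $\fraction$ are non-zero and proportional.

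\begin{definition}\label{de:main}\
\begin{enumerate}
\item A fraction is \emph{regular} if the sets $A_j$ can be given Abelian group laws for which it is a coset of a subgroup of $\design$.
\item A fraction has a \emph{defining relation} in a given coding if every term is centered or constant on it. The non-centered terms are then called \emph{words}. We write $\words$ for the set of their indices and $e(\alpha)\neq0$ for their constant values.
\end{enumerate}
\end{definition}

By translating the group laws, a regular fraction becomes a subgroup, with any prescribed run as identity. When all the groups are cyclic, we obtain the regular fractions of \citet{pr}, up to level permutations.

\section{Fractions with a defining relation}\label{sec:rel}

\subsection{Indicator function and words}

The coefficient of $X^\alpha$ in $F$ is $b_0\overline{E_\fraction(X^\alpha)}$, so Parseval's identity gives
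\begin{equation}\label{eq:parseval}
\sum_\alpha |E_\fraction(X^\alpha)|^2=\frac{\#\design}{\#\fraction}\ .
\end{equation}
In particular, if $\#\design/\#\fraction$ distinct terms equal $1$ on $\fraction$, then $\fraction$ has a defining relation and these terms are its words.

\begin{proposition}\label{pr:words}
Let $\fraction$ have a defining relation.
\begin{enumerate}
\item The levels of each factor occur equally often.
\item Every contrast which occurs in a word has modulus one at all levels.
\item The number of words is $l=1/b_0$, and
\begin{equation}\label{eq:ind}
F=\frac1l\sum_{\alpha\in\words}\overline{e(\alpha)}\,X^\alpha .
\end{equation}
A point $x$ belongs to $\fraction$ if, and only if, $X^\alpha(x)=e(\alpha)$ for all $\alpha\in\words$.
\end{enumerate}
\end{proposition}

\begin{proof}
If two words differed only in position $j$, two distinct elements of $B_j$ would be proportional, because all levels occur. Hence this cannot happen. As $1$ is a word, all the terms of order one are centered, which proves Item (1).

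Let $X^\alpha=\alpha_j(x_j)g(x')$ be a word, where $x'$ collects the other coordinates. We average $F(x_j,x')\overline{g(x')}$ over all $x'$. From $F=b_0\sum_{\beta\in\words}\overline{e(\beta)}X^\beta$ and the first observation, the result is $b_0\overline{e(\alpha)}\alpha_j(x_j)$. From Item (1) and $g=e(\alpha)/\alpha_j$ on $\fraction$, it is $b_0\overline{e(\alpha)}/\overline{\alpha_j(x_j)}$. This proves Item (2).

Now $|e(\alpha)|=1$, and $l=1/b_0$ follows from (\ref{eq:parseval}). Finally, a mean of numbers of modulus one equals $1$ only if they all equal $1$.
\end{proof}

Conversely, suppose that all contrasts have modulus one and that $F$ has the form (\ref{eq:ind}) for some set $\words$ of $l$ indices, with $|e(\alpha)|=1$. The last argument shows that $\fraction$ has a defining relation. Thus Definition \ref{de:main}(2) is the condition on the indicator function in \citet[Prop.~5]{pr}, stated for a general coding.

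We fix a run $x^0\in\fraction$ and rescale each contrast of modulus one so that it equals $1$ at $x^0_j$. This affects none of the properties under study. From now on, therefore, $e(\alpha)=1$ for every word.

\subsection{Pseudo-factors}

A subalgebra $U\ni1$ of the functions on $A_j$ consists of the functions which are constant on the \emph{blocks} of a partition. Its dimension $d(U)$ is the number of blocks. We call $U$ a \emph{pseudo-factor} of the $j$-th factor if it is the whole algebra, or if it is spanned by contrasts of modulus one. In both cases it is spanned by a subset of $B_j$. The intersection of two pseudo-factors is a pseudo-factor.

Let $\U=(U_1,\dots,U_m)$ be a family of pseudo-factors. We denote by:
\begin{itemize}
\item $\fraction_\U$: the set of $m$-tuples $y$ of blocks such that $y_1\times\dots\times y_m$ meets $\fraction$, and $N(\U)$ its cardinality;
\item $\words_\U$: the set of $\alpha\in\words$ with $\alpha_j\in U_j$ for all $j$;
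\item $\U^j$: the family with $U_j$ replaced by the constants, and $\U^{ij}=(\U^i)^j$;
\item $V_j(\U)$: the algebra of the elements of $U_j$ which agree on $\fraction$ with a function of the blocks $y_i$, $i\ne j$.
\end{itemize}

\begin{proposition}\label{pr:pseudo}
Let $\fraction$ have a defining relation.
\begin{enumerate}
\item The blocks of a pseudo-factor have equal size, so $U\subseteq V$ implies $d(U)\mid d(V)$. If $n_j$ is squarefree, then $d(U\cap V)=\gcd(d(U),d(V))$ for any two pseudo-factors of the $j$-th factor.
\item The set $\fraction_\U$ is defined by the equations $X^\alpha(y)=1$, $\alpha\in\words_\U$. All its points are images of the same number of runs, and
\begin{equation}\label{eq:count}
N(\U)\ \#\words_\U=\prod_j d(U_j)\ .
\end{equation}
\item The algebra $V_j(\U)$ is spanned by the contrasts $\alpha_j$, $\alpha\in\words_\U$, and is therefore a pseudo-factor. The blocks $y_j$ which complete a given point of $\fraction_{\U^j}$ to a point of $\fraction_\U$ are exactly those contained in one block of $V_j(\U)$. Hence
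\begin{equation}\label{eq:chain}
N(\U)=N(\U^j)\ \frac{d(U_j)}{d(V_j(\U))}\ .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The kernel $K_U(a,b)=\sum_{f\in B_j\cap U}f(a)\overline{f(b)}$ does not depend on the orthonormal basis of $U$. It is therefore $n_j$ divided by the block size if $a$ and $b$ lie in the same block, and $0$ otherwise. For contrasts of modulus one $K_U(a,a)=d(U)$, so the blocks have equal size. For the whole algebra they are singletons. Let $k$ be the size of the intersection of the $U$-block and the $V$-block of $a$. Summing $K_U(a,b)\overline{K_V(a,b)}$ over $b$ gives
\[
d(U)\,d(V)\,k=n_j\,d(U\cap V).
\]
If $n_j$ is squarefree, a prime dividing both $d(U)$ and $d(V)$ thus divides $d(U\cap V)$.

(2) A contrast outside $U_j$ has mean zero on each block of $U_j$. By (\ref{eq:ind}), the mean of $F$ on $y_1\times\dots\times y_m$ is $b_0\sum_{\alpha\in\words_\U}X^\alpha(y)$. If $y\in\fraction_\U$, all the summands are $1$. Conversely, if they are all $1$, the mean is positive and $y\in\fraction_\U$. The mean is then $b_0\,\#\words_\U$, and counting the runs gives (\ref{eq:count}).

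(3) Write $X^\alpha=\alpha_jg_\alpha$. If $\alpha\in\words_\U$, then $\alpha_j=\overline{g_\alpha}$ on $\fraction$, so $\alpha_j\in V_j(\U)$. Conversely, let $\varphi\in U_j$ agree on $\fraction$ with a function $\psi$ of the other blocks. Averaging $F\varphi=F\psi$ over the other coordinates gives
\[
\varphi=\sum_{\alpha\in\words}E(g_\alpha\psi)\,\alpha_j ,
\]
where $E$ is the uniform mean. The coefficient vanishes unless $\alpha_i\in U_i$ for all $i\ne j$. After orthogonal projection on $U_j$, only the summands with $\alpha\in\words_\U$ remain. Finally, by Item (2), completing a point of $\fraction_{\U^j}$ prescribes the values of the contrasts which span $V_j(\U)$, and nothing else.
\end{proof}

For $j\notin S$ we write $V_{j,S}$ for $V_j(\U)$, where $\U$ consists of the whole algebras on $S\cup\{j\}$ and of the constants elsewhere. It is the algebra of the functions of $x_j$ which are determined on $\fraction$ by the factors in $S$, and it increases with $S$.

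\section{Absence of partial confounding}\label{sec:conf}

\begin{proposition}\label{pr:conf}
For a fraction $\fraction$, with any numbers of levels, the following are equivalent.
\begin{enumerate}
\item $\fraction$ is regular.
\item In some coding, any two terms are orthogonal or totally confounded.
\item In some coding, any two terms, one of which has order at most one, are orthogonal or totally confounded.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) $\Rightarrow$ (2). We code each factor by the characters of its group. Then $X^\alpha\overline{X^\beta}$ is a character of $\design$, so it is centered or constant on a coset.

(2) $\Rightarrow$ (3) is immediate.

(3) $\Rightarrow$ (1). The condition for the constant term says that $\fraction$ has a defining relation. Let $\alpha,\beta\in\words$, fix $j$, and write $X^\alpha=\alpha_jg$, so that $g=\overline{\alpha_j}$ on $\fraction$. Choose $h\in B_j$ not orthogonal to $\alpha_j\beta_j$ on $A_j$. By Proposition \ref{pr:words}(1),
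\[
E_\fraction\big(hg\,\overline{\beta_j}\big)=E_\fraction\big(h\,\overline{\alpha_j\beta_j}\big)\ne0 .
\]
Now $hg$ is a term and $\beta_j$ is a term of order at most one. They are therefore totally confounded, and $h=\lambda\alpha_j\beta_j$ on $A_j$. Comparison of norms gives $|\lambda|=1$, and evaluation at $x^0_j$ gives $\lambda=1$. Hence $\alpha_j\beta_j\in B_j$ for every $j$. The product $X^\alpha X^\beta$ is thus a term, and it is a word because it equals $1$ on $\fraction$.

It follows that $G_j=\{\alpha_j:\alpha\in\words\}$ is a finite Abelian group under multiplication. Evaluation at a level is a character of $G_j$, which defines a map $\pi_j:A_j\to\widehat G_j$. The fibre over $\chi$ has cardinality
\[
\frac1{\#G_j}\sum_{f\in G_j}\overline{\chi(f)}\sum_{a\in A_j}f(a)=\frac{n_j}{\#G_j}\ .
\]
We can therefore identify $A_j$ with $\widehat G_j\times\Z_{n_j/\#G_j}$, with $\pi_j$ as first coordinate. All the words become characters of $\design$. By Proposition \ref{pr:words}(3), $\fraction$ is their common kernel.
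\end{proof}

\noindent\emph{Remark.} In a real coding, a non-constant contrast of modulus one takes the values $\pm1$ equally often. If all $n_j$ are odd, Proposition \ref{pr:words} then shows that only the full design has a defining relation in a real coding.

\section{Squarefree numbers of levels}\label{sec:sqfree}

For a coding by characters, the condition on the constant term implies the condition on all pairs, because $X^\alpha\overline{X^\beta}$ is again a term. This argument is not available for a general coding. The next proof recovers a group one prime at a time.

\begin{proposition}\label{pr:sqfree}
Let all $n_j$ be squarefree, and let $\fraction$ have strength $2$ and a defining relation in some coding. Then the levels can be labelled so that $\fraction$ is a subgroup of $\Z_{n_1}\times\dots\times\Z_{n_m}$.
\end{proposition}

\begin{proof}
\emph{Step 1: a matroid for each prime.} Let $p$ be a prime, $v_p$ the $p$-adic valuation and $J_p=\{j:p\mid n_j\}$. For $S\subseteq J_p$ we put $r_p(S)=v_p(\#\fraction_S)$. By (\ref{eq:chain}), for $j\in J_p\setminus S$ the increment $r_p(S\cup\{j\})-r_p(S)$ is $0$ if $p\mid d(V_{j,S})$, and $1$ otherwise. It does not increase with $S$. Hence $r_p$ is the rank function of a matroid on $J_p$. We call its circuits \emph{$p$-circuits}. By strength 2, they have at least three elements.

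For any family $\U$ we have $V_j(\U)=U_j\cap\widetilde V$, where $\widetilde V$ is the pseudo-factor obtained when $U_j$ is the whole algebra. By (\ref{eq:chain}) and Proposition \ref{pr:pseudo}(1), $v_p(N(\U))$ depends on $U_j$ only through whether $p$ divides $d(U_j)$. Changing one $U_j$ at a time, we obtain
\begin{equation}\label{eq:rank}
v_p(N(\U))=r_p\big(\{j:p\mid d(U_j)\}\big).
\end{equation}
In particular, for any set $S\not\ni j$,
\begin{equation}\label{eq:circ}
p\mid d(V_{j,S})\iff\text{some $p$-circuit $K$ satisfies } j\in K\subseteq S\cup\{j\}.
\end{equation}
For $j\in J_p$, Proposition \ref{pr:pseudo}(1) also shows that the $j$-th factor has a smallest pseudo-factor $U_{j,p}$ of dimension divisible by $p$.

\emph{Step 2: translations along a circuit.} Let $K$ be a $p$-circuit with $k$ elements. Let $\U$ consist of $U_{j,p}$ for $j\in K$ and of the constants elsewhere. By (\ref{eq:rank}), for distinct $i,j\in K$,
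\[
v_p(N(\U))=v_p(N(\U^j))=k-1,\qquad v_p(N(\U^{ij}))=k-2 .
\]
Hence $p\mid d(V_j(\U))$, and $V_j(\U)=U_{j,p}$ by minimality.

Let $T$ be the group of the maps from $\words_\U$ to the unit circle, written additively. By Proposition \ref{pr:pseudo}(3), the map $y_j\mapsto(\alpha_j(y_j))_{\alpha\in\words_\U}$ is injective on the blocks of $U_{j,p}$. We identify these blocks with the image $P_j\subset T$, which contains $0$. Then $\fraction_\U$ becomes
\[
P=\Big\{y\in\prod_{j\in K}P_j:\ \sum_{j\in K}y_j=0\Big\},
\]
and $P$ has strength 2 by Proposition \ref{pr:pseudo}(2).

Fix distinct $i,j\in K$ and, for $y\in P$, put
\[
H(y)=\{h\in T:\ y_i+h\in P_i,\ y_j-h\in P_j\}.
\]
The set $y_i+H(y)$ consists of the completions of $(y_s)_{s\ne i,j}$ to a point of $\fraction_{\U^j}$. By Proposition \ref{pr:pseudo}(3), it is the class of $y_i$ in a fixed partition of $P_i$. Its size $N(\U^j)/N(\U^{ij})$ is a multiple of $p$. Thus $H(y)$ depends only on $y_i$. By symmetry it depends only on $y_j$. As all pairs $(y_i,y_j)$ occur, $H(y)$ is a fixed set $H$. For $h\in H$ the classes $y_i+h+H$ and $y_i+H$ coincide. Hence $H$ is a subgroup, and it stabilizes both $P_i$ and $P_j$.

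The stabilizer of $P_i$ in $T$ acts freely on $P_i$, so its order divides the squarefree number $n_i$. It has therefore exactly one subgroup of order $p$, which lies in $H$. The same holds for $P_j$. Consequently there is a single $h\in T$ of order $p$ such that $P_j+h=P_j$ for all $j\in K$.

\emph{Step 3: a linear equation for each circuit.} Let $\bar P$ and $\bar P_j$ be the images of $P$ and $P_j$ modulo $\langle h\rangle$. The fibres of $P\to\bar P$ have $p^{k-1}$ points. Hence $\bar P$ has strength 2 and cardinality prime to $p$. For $a\in\bar P_i$, we add the equations $\sum_j\bar y_j=0$ over the $M=\#\bar P/\#\bar P_i$ points with $\bar y_i=a$. By strength 2 we obtain $Ma+\kappa=0$, with $\kappa$ independent of $a$. The choice $a=0$ gives $\kappa=0$. All the elements of $\bar P_i$ thus have finite order prime to $p$.

The group $T_0$ generated by the $P_j$ is therefore finite, with Sylow $p$-subgroup $\langle h\rangle$. Let $\tau:T_0\to\Z_p$ be the homomorphism with $\tau(h)=1$, and let $\tau_j$ be its restriction to $P_j$, regarded as a function on $A_j$. Then $\tau_j$ takes all values equally often, and $\sum_{j\in K}\tau_j(x_j)=0$ on $\fraction$.

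Up to a non-zero scalar, $\tau_j$ does not depend on $K$. Indeed, the contrasts in $U_{j,p}$ are the $\alpha_j$ with $\alpha\in\words_\U$. Their values are roots of unity, and the $p$-primary component of $\alpha_j$ is $h(\alpha)^{\tau_j}$, where $h(\alpha)\ne1$ for some $\alpha$. These components generate the same group as the function $\exp(2\pi\mathrm i\,\tau_j/p)$, and $U_{j,p}$ was defined without reference to $K$.

For each $j$ which lies in a $p$-circuit, we fix one such function $\tau_{j,p}$. Every $p$-circuit $K$ then gives an equation
\begin{equation}\label{eq:lin}
\sum_{j\in K}\lambda_{K,j}\,\tau_{j,p}(x_j)=0\quad\text{on }\fraction,\qquad \lambda_{K,j}\in\Z_p\setminus\{0\}.
\end{equation}

\emph{Step 4: the functions for different primes are independent.} For $V=V_{j,S}$ we put $\tau_V=(\tau_{j,p})_{p\mid d(V)}$. This map is defined because of (\ref{eq:circ}), and it is constant on the blocks of $V$ because $U_{j,p}\subseteq V$. We prove that it is injective on these blocks, by induction on $\#S$, for all $j$ simultaneously. The case $S=\emptyset$ is trivial.

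Let $I=S\cup\{j\}$ and $V_i=V_{i,I\setminus\{i\}}$ for $i\in I$. Let $\mu_i(a)$ be the number of blocks of $V_i$ on which $\tau_{V_i}$ equals $\tau_{V_i}(a)$. Fix $i\in S$ and $x\in\fraction$, put $R=I\setminus\{i,j\}$, and let $\fraction(x)$ be the set of the runs which agree with $x$ on $R$. We make three observations.
\begin{enumerate}
\item[(a)] Two runs of $\fraction(x)$ lie in the same block of $V_j$ if, and only if, they lie in the same block of $V_i$. In fact, $\alpha_i\alpha_j$ is constant on $\fraction(x)$ for each word involving only factors in $I$, and Proposition \ref{pr:pseudo}(3) applies.
\item[(b)] Two runs of $\fraction(x)$ have the same value of $\tau_{V_j}$ if, and only if, they have the same value of $\tau_{V_i}$. In fact, if $p\mid d(V_i)$, then (\ref{eq:circ}) and (\ref{eq:lin}) express $\tau_{i,p}$ through the other factors of a $p$-circuit in $I$. If this circuit contains $j$, then $\tau_{j,p}$ is a component of $\tau_{V_j}$. The converse is symmetric.
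\item[(c)] Every level $a\in A_j$ with $\tau_{V_j}(a)=\tau_{V_j}(x_j)$ occurs in $\fraction(x)$. In fact, $V_{j,R}\subseteq V_j$, so by induction $a$ and $x_j$ lie in the same block of $V_{j,R}$, and Proposition \ref{pr:pseudo}(3) applies. The same holds for $i$.
\end{enumerate}
It follows that $\mu_j(x_j)=\mu_i(x_i)$ for every $x\in\fraction$. By strength 2, $\mu_j$ is a constant $\mu$, which divides $d(V_j)$. For each $p\mid d(V_j)$, the $d(V_j)/p$ blocks on which $\tau_{j,p}=0$ form a union of fibres of $\tau_{V_j}$. Hence $\mu$ divides every $d(V_j)/p$, and $\mu=1$.

\emph{Step 5: counting.} We apply Step 4 with $S$ the set of all the factors other than $j$. The map $\tau_V$ is a bijection from the blocks of $V$, which have equal size, onto $\prod_{p\mid d(V)}\Z_p$. We can therefore label $A_j$ by $\prod_{p\mid n_j}\Z_p\cong\Z_{n_j}$ so that $\tau_{j,p}$, whenever it is defined, is the $p$-coordinate. Equations (\ref{eq:lin}) now define a subgroup of $\design$ containing $\fraction$. In this subgroup, all the $p$-coordinates are determined by those in a basis of the matroid on $J_p$. Its order is thus at most $\prod_pp^{r_p(J_p)}$, which equals $\#\fraction$ by (\ref{eq:rank}). The subgroup is $\fraction$.
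\end{proof}

\section{Non-regular fractions with a defining relation}\label{sec:non}

\subsection{Numbers of levels divisible by a square}

\begin{proposition}\label{pr:square}
Let $n$ be divisible by the square of a prime $p$ and let $t\ge2$. For some $m$ there is a non-regular fraction of the $n^m$ design which has strength $t$ and has a defining relation in a coding of modulus one.
\end{proposition}

\begin{proof}
Let $\nu=v_p(n)$, $k=\nu(t-1)+1$ and $m=p^k>t$. Let $C\subset\Z_p^m$ be the linear code formed by the tables of values of the polynomials of degree at most $t-1$ on $\Z_p^k$. These polynomials interpolate arbitrary values at any $t$ points, so $C$ has strength $t$. By Item (1) of the Appendix, all the weights of $C$ are divisible by $p^\nu$.

Let $\Gamma$ be the multiplicative group of the $m$-tuples $\gamma$ of functions $\gamma_j$ from $\Z_p$ to the unit circle such that
\[
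\gamma_j(0)=1\quad\text{for all } j,\qquad \prod_j\gamma_j(u_j)=1\quad\text{for all }u\in C .
\]
We multiply the last equation over the codewords with $u_i=a$ and compare with $a=0$. By strength 2, this gives $\gamma_i(a)^{\#C/p}=1$. Hence $\Gamma$ is a finite $p$-group. It contains the element with $\gamma_j(a)=\exp(2\pi\mathrm i/p^\nu)$ for all $j$ and all $a\ne0$, so its exponent $\eta$ is at least $p^\nu$. Choose $\gamma\in\Gamma$ of order $\eta$, and functions $\varphi_j$ with $\varphi_j^p=\gamma_j$ and $\varphi_j(0)=1$. The $m$-tuple $\varphi$ has order $p\eta$.

We label the levels by $(u,c,z)\in\Z_p\times\Z_p\times\Z_{n/p^2}$ and put $\omega=\exp(2\pi\mathrm i/p)$. Let $B_j$ consist of the functions
\[
\omega^{au}\,\big(\omega^c\varphi_j(u)\big)^b\,\chi(z),\qquad 0\le a,b<p,
\]
where $\chi$ is a character of $\Z_{n/p^2}$. Summation over $z$, then $c$, then $u$ shows that they are orthonormal. We define
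\[
\fraction=\Big\{(u,c,z)\in\design:\ u\in C,\ \ \prod_j\omega^{c_j}\varphi_j(u_j)=1\Big\}.
\]
For $u\in C$ the product $\prod_j\varphi_j(u_j)$ is a $p$-th root of unity, so the second condition prescribes $\sum_jc_j$. As $m>t$, the fraction has strength $t$. The terms
\[
\prod_j\omega^{a_ju_j}\big(\omega^{c_j}\varphi_j(u_j)\big)^b,\qquad a\in C^\perp,\quad 0\le b<p,
\]
equal $1$ on $\fraction$, and their number is $p\,\#C^\perp=\#\design/\#\fraction$. By (\ref{eq:parseval}), $\fraction$ has a defining relation.

Suppose that $\fraction$ is a subgroup for some Abelian group laws, with the run $u=c=z=0$ as identity. Then $\fraction$ is the common kernel of some characters $\psi=\prod_j\psi_j$, and these satisfy $\psi_j(0,0,0)=1$ and $\psi_j^n=1$. As $z_j$ is unconstrained, $\psi_j$ depends only on $(u,c)$. For $i\ne j$, adding $1$ to $c_i$ and subtracting $1$ from $c_j$ preserves $\fraction$. All pairs of levels occur, so
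\[
\frac{\psi_i(u,c+1)}{\psi_i(u,c)}=\frac{\psi_j(u',c')}{\psi_j(u',c'-1)}\qquad\text{for all }u,c,u',c' .
\]
These ratios therefore have a common value $\omega^b$, with $0\le b<p$. Adding $1$ to $c_1$ alone does not preserve $\fraction$, so we can choose $\psi$ with $b\ne0$. Since $\psi=1$ on $\fraction$, the functions $\gamma'_j(u)=\psi_j(u,0)\varphi_j(u)^{-b}$ form an element of $\Gamma$. The integer $M=\eta n/p^\nu$ is a multiple of both $\eta$ and $n$, and hence $\varphi^{bM}=1$. But $p\eta$ does not divide $bM$, which is a contradiction.
\end{proof}

Propositions \ref{pr:sqfree} and \ref{pr:square} together give the following.

\begin{corollary}
Fix $n\ge2$ and $t\ge2$. All the $n$-level fractions of strength $t$ which have a defining relation in some coding are regular if, and only if, $n$ is squarefree.
\end{corollary}

\subsection{A pattern of words attained by no regular fraction}

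One might still expect each fraction with a defining relation to have a regular counterpart with the same number of words on every subset of factors. By (\ref{eq:count}), this means that all the corresponding projections have the same size. We show that such a counterpart need not exist.

We label four levels by $(u,c)\in\{0,1\}^2$ and use the coding
\begin{equation}\label{eq:eight}
\{1,\ Z,\ Y,\ ZY\},\qquad Z=(-1)^u,\quad Y=(-1)^c\zeta^u,\quad\zeta=\exp(2\pi\mathrm i/8).
\end{equation}
Replacing $\zeta$ by $1$ would give the characters of $\Z_2^2$, and replacing it by $\mathrm i$ those of $\Z_4$.

\begin{proposition}\label{pr:63}
There is a fraction $\fraction$ of the $4^{63}$ design, with $2^{62}$ runs and strength $2$, which has a defining relation in the coding (\ref{eq:eight}) and such that no regular fraction $\fraction'$ of that design satisfies $\#\fraction'_S=\#\fraction_S$ for all sets $S$ of factors.
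\end{proposition}

\begin{proof}
For binary vectors, $|a|$ is the weight, $ay$ the componentwise product and $a\cdot y$ the scalar product in $\Z_2$. Let $\delta_1,\dots,\delta_7$ be the unit vectors of $\Z_2^7$, and let $\sigma_k$ be the $k$-th elementary symmetric polynomial, so that $\sigma_k(a)=\binom{|a|}k \bmod 2$. We index the factors by the $7+35+21=63$ non-zero zeros of $\sigma_2$,
\[
Q=\{a\in\Z_2^7:\ |a|\in\{1,4,5\}\}.
\]
Put $u(y)=(a\cdot y)_{a\in Q}$. Let $C=\{u(y):y\in\Z_2^7\}$, and let $W\subset\Z_2^Q$ be the code of the restrictions of the affine functions. By Item (2) of the Appendix, $\dim C=7$, $\dim W=8$, and the non-zero elements of $W$ have weight at least $23$. By Item (3),
\begin{equation}\label{eq:div}
|uw|\equiv0 \pmod 4,\qquad |uu'ww'|\equiv0\pmod 2
\end{equation}
for all $u,u'\in C$ and $w,w'\in W$.

\emph{Step 1: the fraction.} For $y\in\Z_2^7$ and $w\in W$, let $\beta(y,w)$ be the residue mod $2$ of the integer
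\[
\frac14\Big(|u(y)w|-\sum_{i=1}^7y_i\,|u(\delta_i)w|\Big)
=-\frac12\sum_{a\in Q}w_a\Big\lfloor\frac{|ay|}2\Big\rfloor .
\]
The binary sum of $w_a$ and $w_a'$ is the integer $w_a+w'_a-2w_aw'_a$, and $\lfloor k/2\rfloor\equiv\binom k2 \pmod 2$. Hence, by (\ref{eq:div}),
\[
\beta(y,w+w')-\beta(y,w)-\beta(y,w')\equiv\sum_{i<j}y_iy_j\,|u(\delta_i)u(\delta_j)ww'|\equiv0\pmod 2.
\]
We can thus choose $q(y)\in\Z_2^Q$ with $w\cdot q(y)=\beta(y,w)$ for all $w\in W$. We define
\begin{equation}\label{eq:form}
\fraction=\{(u(y),c):\ y\in\Z_2^7,\ c\in q(y)+W^\perp\}.
\end{equation}
It has $2^{7+55}$ runs. It has strength 2 because the points of $Q$ are distinct and non-zero, and $W$ has no element of weight $1$ or $2$.

For $w\in W$ we have, on $\fraction$,
\[
\prod_aY_a^{w_a}=(-1)^{\beta(y,w)+|u(y)w|/4}=\prod_{i=1}^7Z_{\delta_i}^{\,|u(\delta_i)w|/4}\ .
\]
For each $w\in W$ there are therefore $\#C^\perp=2^{56}$ vectors $v$ such that $\prod_aZ_a^{v_a}Y_a^{w_a}=1$ on $\fraction$. This gives $2^{64}=\#\design/\#\fraction$ terms. By (\ref{eq:parseval}), $\fraction$ has a defining relation.

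\emph{Step 2: its projections.} For $S\subseteq Q$, let $\rho(S)$ be the rank of $S$ in $\Z_2^7$ and let $W_S$ be the subcode of $W$ supported in $S$. The projection of $q(y)+W^\perp$ on $S$ is defined by the equations $w\cdot c=w\cdot q(y)$, $w\in W_S$. Hence $\#\fraction_S$ is $2^{\#S-\dim W_S}$ times the number of distinct pairs
\begin{equation}\label{eq:pairs}
\big(u(y)|_S,\ (w\cdot q(y))_{w\in W_S}\big),\qquad y\in\Z_2^7 .
\end{equation}
In particular,
\begin{equation}\label{eq:size}
\#\fraction_S=2^{\rho(S)+\#S-\dim W_S}\qquad\text{if } W_S=0\text{ or }\rho(S)=7 .
\end{equation}
These two statements hold for any set of the form (\ref{eq:form}), whatever the code $W$ and the map $q$.

For $y\ne0$, let $w_y=(1+a\cdot y)_{a\in Q}$, with support $S_y=\{a\in Q:a\cdot y=0\}$. By Item (2) of the Appendix, $\rho(S_y)=6$ and $W_{S_y}=\{0,w_y\}$. The restriction of $u(y')$ to $S_y$ determines $y'$ up to the addition of $y$. Therefore, if
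\begin{equation}\label{eq:s}
w_y\cdot\big(q(y'+y)-q(y')\big)
\end{equation}
has a value $s(y)\in\{0,1\}$ independent of $y'$, counting the pairs (\ref{eq:pairs}) gives
\begin{equation}\label{eq:hyp}
\#\fraction_{S_y}=2^{5+\#S_y+s(y)} .
\end{equation}
For our map $q$ this is the case. Indeed $u(y'+y)w_y=u(y')w_y$, so (\ref{eq:s}) equals
\[
s(y)=\sum_iy_i\,|u(\delta_i)w_y|/4 \mod 2.
\]
By symmetry, for all $i$ with $y_i=1$ the number $|u(\delta_i)w_y|=\#\{a\in Q:a_i=1,\ a\cdot y=0\}$ has a value $\theta_{|y|}$ which depends only on $|y|$. Thus $s(y)=0$ if $|y|$ is even. For odd weights,
\[
\theta_1=0,\quad \theta_3=2\Big[\tbinom42+\tbinom43\Big]=20,\quad \theta_5=4\cdot1+4\cdot3=16,\quad \theta_7=\tbinom63=20 .
\]
Hence $s(y)=1$ exactly for $|y|\in\{3,7\}$, that is,
\begin{equation}\label{eq:sigma}
s(y)=\sigma_3(y).
\end{equation}

\emph{Step 3: the form of a regular counterpart.} Suppose that $\fraction'$ is a subgroup of a product of groups $G_a$ of order $4$, and that $\#\fraction'_S=\#\fraction_S$ for all $S$. In the character group of $\fraction'$, written additively, let $\Lambda_a$ be the subgroup of order $4$ coming from $G_a$. Then $\Lambda_S=\sum_{a\in S}\Lambda_a$ has order $\#\fraction_S$. If $a\notin S$ and $\#S\le21$, then $W_{S\cup\{a\}}=0$, and (\ref{eq:size}) gives
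\begin{equation}\label{eq:meet}
\#(\Lambda_a\cap\Lambda_S)=\begin{cases}2&\text{if $a$ lies in the span of $S$,}\\1&\text{otherwise.}\end{cases}
\end{equation}
Call circuits the minimal linearly dependent subsets of $Q$. They have at most $8$ elements. Each $a$ lies in a circuit $K$, because $Q\setminus\{a\}$ has rank $7$. Let $g_a$ be the non-zero element of $\Lambda_a\cap\Lambda_{K\setminus\{a\}}$. It does not depend on $K$, by (\ref{eq:meet}) applied to the union of two circuits.

There is a relation $\sum_{b\in K}\lambda_b=0$ with $\lambda_b\in\Lambda_b$ and $\lambda_a=g_a$. Each $\lambda_b$ belongs to $\Lambda_b\cap\Lambda_{K\setminus\{b\}}=\{0,g_b\}$, and none is zero, by (\ref{eq:meet}) and the minimality of $K$. Hence $\sum_{b\in K}g_b=0$ for every circuit.

Write $g_a=(-1)^{u_a}$, where $u_a:G_a\to\Z_2$ is a surjective homomorphism. We can label $G_a$ by pairs $(u,c)$, with $u=u_a$, so that its law is
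\[
(u,c)+(u',c')=(u+u',\ c+c'+\varepsilon_auu'),\qquad\varepsilon_a\in\Z_2 .
\]
The circuits span $C^\perp$, so the $u$-parts of the runs of $\fraction'$ lie in $C$. They fill $C$, because the projection on $\{\delta_1,\dots,\delta_7\}$ has $4^7$ points. The runs with $u=0$ then form a linear code $W'^\perp$ of dimension $55$. Choose runs $(u(\delta_i),c^{(i)})$ in $\fraction'$. Adding those with $y_i=1$ shows that $\fraction'$ has the form (\ref{eq:form}), with the code $W'$ and the map
\[
q'(y)_a=\sum_iy_i\,c^{(i)}_a+\varepsilon_a\,\sigma_2(ay).
\]
Any $55$ points of $Q$ have rank $7$. By (\ref{eq:size}), for such a set $S$ we have $W_S=0$ if, and only if, $W'_S=0$. For a code of length $63$ and dimension $8$, a set supports no non-zero codeword exactly when it is contained in a set of $55$ positions with that property. Hence $W$ and $W'$ have the same minimal supports. A binary linear code is spanned by its codewords of minimal support, so $W'=W$.

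\emph{Step 4: a parity obstruction.} The $a$-th coordinate of $q'(y'+y)-q'(y')-q'(y)$ is $\varepsilon_a\sum_{i\ne j}a_ia_jy_iy'_j$. Comparison with the group law shows that this vector is congruent to $(\varepsilon_a(a\cdot y)(a\cdot y'))_{a\in Q}$ modulo $W^\perp$. The latter vector vanishes on $S_y$. For $q'$, Expression (\ref{eq:s}) therefore equals $w_y\cdot q'(y)$, whatever $y'$ is. By (\ref{eq:hyp}) and (\ref{eq:sigma}),
\[
\sum_{a\in Q}\big(1+\sigma_1(ay)\big)\Big(\sum_iy_i\,c^{(i)}_a+\varepsilon_a\sigma_2(ay)\Big)=\sigma_3(y)
\]
for all $y\ne0$, and trivially for $y=0$. We compare the cubic parts of the unique multilinear polynomials which represent the two sides. As $\sigma_1\sigma_2=\sigma_3$ on $\Z_2^7$, we obtain
\[
\sum_{a\in Q}\varepsilon_a\,\sigma_3(ay)=\sigma_3(y).
\]
For $a\in Q$, the polynomial $\sigma_3(ay)$ has $0$, $4$ or $10$ monomials, so the left side has an even number of monomials. The right side has $35$. This contradiction shows that $\fraction'$ does not exist.
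\end{proof}

\noindent\emph{Remarks.}
\begin{enumerate}
\item Proposition \ref{pr:63} compares the numbers of words on each subset of factors. It makes no statement about the coarser word length pattern.
\item We do not know whether strength 2 can be dropped from Proposition \ref{pr:sqfree}, and we do not claim that our examples are the smallest possible.
\end{enumerate}

\section{Example}\label{sec:ex}

\textbf{A non-regular $\mathbf{OA(512,4^7,2)}$ with a defining relation.} In the coding (\ref{eq:eight}), consider the generating equations
\[
Z_1Z_2Z_4=Z_1Z_3Z_5=Z_2Z_3Z_6=Z_1Z_2Z_3Z_7=1,\qquad Y_1Y_2\cdots Y_7=1 .
\]
The first four say that $u$ lies in the simplex code $C$ of length $7$, whose seven non-zero codewords have weight $4$. The last one says that $c_1+\dots+c_7$ is even if $u=0$, and odd otherwise. The fraction has $8\cdot64=512$ runs, and its indicator function is
\[
F=\tfrac1{32}(1+Z_1Z_2Z_4)(1+Z_1Z_3Z_5)(1+Z_2Z_3Z_6)(1+Z_1Z_2Z_3Z_7)(1+Y_1\cdots Y_7).
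\]
It has $32$ terms, all with coefficient $1/32$, as for a regular fraction.

The functions $\gamma_j(u)=\mathrm i^{\,u}$ form an element of order $4$ of the group $\Gamma$, whose exponent divides $\#C/2=4$. The proof of Proposition \ref{pr:square} therefore applies with $\eta=4$ and $\varphi_j(u)=\zeta^u$. No labelling of the factors by $\Z_4$ or $\Z_2^2$, in any combination, makes the fraction a coset. By Proposition \ref{pr:conf}, in every coding some term is partially confounded with the mean or with a main effect. In the present coding, for instance,
\[
Y_2\cdots Y_7=\frac{1-\mathrm i}2\,Y_1+\frac{1+\mathrm i}2\,Z_1Y_1\qquad\text{on }\fraction .
\]

\section{Appendix: Zeros of polynomials over prime fields}

We collect the facts used in Section \ref{sec:non}.
\begin{enumerate}
\item The number of zeros in $\Z_p^k$ of a polynomial of degree at most $r$, where $k,r\ge1$, is divisible by $p^{\lceil k/r\rceil-1}$. This is the theorem of \citet{ax}.

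\item \emph{Every affine hyperplane of $\Z_2^7$ contains between $24$ and $40$ zeros of $\sigma_2$, and is their affine span.}

The polar form $\sum_{i\ne j}a_ia'_j$ of $\sigma_2$ has rank $6$, because its radical is spanned by $(1,\dots,1)$. On a subspace of codimension $r$ its rank is at least $6-2r$. For a quadratic function $g$ on an affine space of dimension $d$, expanding the square shows that $(\sum(-1)^g)^2$ is at most $2^d$ times the cardinality of the radical of the polar form. On a hyperplane this bound is at most $2^6\cdot4$, so the number of zeros differs from $32$ by at most $8$. If the zeros did not span the hyperplane, $\sigma_2$ would be constantly $1$ on an affine subspace of codimension $2$. This is impossible, because the polar form has rank at least $2$ there.

\item For $u,u'\in C$ and $w,w'\in W$, the numbers $|uw|$ and $|uu'ww'|$ count the zeros of $\sigma_2$ in the solution sets of two and four affine equations. These sets do not contain the origin. If they are non-empty, they have dimension at least $5$ and $3$, respectively. By Item (1), $|uw|$ is divisible by $4$ and $|uu'ww'|$ is even.
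\end{enumerate}

\end{document}
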